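\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\GGW}{\mathrm{GGW}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}

\title{The Price of Being Fair in Every Episode of Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

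\begin{document}
\maketitle

\begin{abstract}
A learner that serves $n$ agents should be fair in each episode, and not only on average over training. We give a black-box reduction that obtains this guarantee from single-reward reinforcement learning, in any class of environments. Suppose that every weighted sum of the rewards can be learned with regret $\sqrt{dT}$ using at most $N$ distinct policies. For every monotone convex welfare ordering, the policy we play in episode $t$ is then within $\tO(n(d(d+N))^{1/4}/\sqrt t)$ of optimal. This covers minimum, generalized Gini and Nash welfare, as well as constraints without a strictly feasible policy. Near-optimal algorithms for tabular and linear MDPs have $N\le d$, so their rates carry over when $n$ is fixed. We also obtain $\sqrt T$ regret with general function approximation.

We then prove matching lower bounds. For fixed $n$, the worst-case regret for minimum welfare is $\min\{(d(d+N))^{1/4}\sqrt T,\ d^{1/3}T^{2/3}\}$ up to logarithms. With polynomially many agents it becomes $d^{1/5}T^{4/5}$. Nash welfare is strictly easier: for fixed $n$ and no limit on $N$, its worst-case regret is $d^{2/5}T^{3/5}$.
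\end{abstract}

\section{Introduction}

Reinforcement learning is often proposed for decisions that affect several groups at once, such as scheduling health interventions or dispatching vehicles across districts. Such a system serves people while it trains. Neglecting one group today and another tomorrow may look balanced on average, but it is unfair on both days.

Mandal and Gan~\cite{MG22} measure this by comparing the welfare of each episode's policy with the optimal welfare and summing the differences. For tabular MDPs they prove regret $\tO(H^2S\sqrt{AT})$ for minimum and generalized Gini welfare, and $\tO(nH^{n+1}S\sqrt{AT})$ for Nash welfare. They ask for optimal rates and for an extension to general function approximation. For a single reward, both questions have a large literature. Instead of rebuilding that literature one model at a time, we ask whether it can be reused. If a class of environments can be learned for each fixed weighted sum of the rewards, can it be learned fairly, and at what cost in regret?

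The difficulty is that a single-reward algorithm does not care how the reward is divided. A policy can be almost optimal for the weighted sum and very bad for one agent. Known reductions solve a sequence of weighted problems and average the answers, which makes only the average fair. Writing off all the intermediate episodes as exploration gives regret $T^{2/3}$.

\subsection{Contributions}

We determine the worst-case cost of fairness in terms of two properties of the single-reward learner: its regret $\sqrt{dT}$ and the number $N$ of distinct policies it uses. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item We give a reduction whose policy is nearly optimal in \emph{every} episode, for every monotone convex welfare ordering (Theorem~\ref{thm:main}). If $N\le d$, its regret is $\tO(n\sqrt{dT})$. It uses no model of the environment and estimates values only by averaging returns.
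\item We apply the reduction to tabular MDPs, linear MDPs and general function approximation (Corollary~\ref{cor}). For linear MDPs with a fixed number of agents or constraints, we get a polynomial-time algorithm whose leading term matches the single-reward lower bound.
\item We show that the dependence on $d$, $N$ and $T$ is optimal (Theorem~\ref{thm:lower}). In particular, two agents can turn $\sqrt T$ regret into $T^{2/3}$. With many agents the optimal exponent is $4/5$ (Theorems~\ref{thm:many} and~\ref{thm:lowermany}). The lower bounds hold for all algorithms, including those designed for the given class.
\item For Nash welfare with fixed $n$ and unrestricted $N$, we show that the optimal exponent is $3/5$ (Theorems~\ref{thm:lower} and~\ref{thm:nash}).
\end{itemize}

\subsection{Related Work}

\textbf{Fair Reinforcement Learning}. Our regret is that of~\cite{MG22}, which for Nash welfare extends the bandit model of Hossain, Micha and Shah~\cite{HMS21}. Zhang, Vuong and Luo~\cite{ZVL24} show that replacing the Nash product by the geometric mean changes the optimal bandit exponent to $1-1/n$. Concave objectives have been studied in tabular MDPs~\cite{BDL20} and with linear function approximation~\cite{LMV26}.

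\textbf{Reductions to a Single Reward}. Frank--Wolfe and game-playing methods reduce convex objectives and constraints to ordinary reinforcement learning~\cite{HKSV19,MBD19,ZODS21}, and Miryoosefi and Jin~\cite{MJ22} reduce them to reward-free exploration. Gladin et al.~\cite{GLZ23} apply a cutting-plane method to the dual of a constrained MDP. These methods control an average or a final policy. To our knowledge, no earlier black-box reduction gives $\sqrt T$ regret when episodes are judged separately.

\textbf{Regret without Cancellation}. For constrained MDPs our criterion is known as strong regret and violation~\cite{EMP20,MAC24,SCMG25}. The closest result is~\cite{Lin26}, which obtains square-root bounds for linear MDPs without strict feasibility. Our reduction needs no linear structure. Guarantees for every episode of single-reward learning are studied in~\cite{LLWY24}.

\textbf{Techniques}. We use the center-of-gravity method~\cite{Gru60,BV04}. Mixing an exploratory policy with a trusted one is a familiar idea in safe exploration, for example in~\cite{LZK21}. The new step is to show that central weights allow a large mixing probability. Our many-agent lower bound builds on Nemirovski's construction for parallel optimization~\cite{Nem94} and the random sign matrices of Klein and Young~\cite{KY15}.

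\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllc@{}}
\toprule
Measure & Agents & Policies of the base learner & Worst-case regret\\ \midrule
$\MW$, $\NW$ & fixed $n$ & $2\le N\le d$ & $\sqrt{dT}$\\
$\MW$ & fixed $n$ & any $N\ge2$ & $\min\{(d(d+N))^{1/4}\sqrt T,\ d^{1/3}T^{2/3}\}$\\
$\NW$ & fixed $n$ & $N=\infty$ & $d^{2/5}T^{3/5}$\\
$\MW$ & $n=2T^2$ & any $N\ge2$ & $d^{1/5}T^{4/5}$\\ \bottomrule
\end{tabular}
\caption{The largest minimax regret among classes with a $(d,N)$-learner, for $d\le T$. Each entry is both an upper and a lower bound, up to logarithmic factors.}\label{tab}
\end{table}

\section{Preliminaries}

There are $n\ge2$ agents and $T\ge2$ episodes. In each episode the learner plays a policy $\pi\in\Pi$. It observes a vector of returns in $[0,1]^n$ and possibly more, such as the trajectory. Given $\pi$, this outcome is independent of the past. Its law is determined by an unknown environment from a known class. An episodic MDP with horizon $H$ and rewards in $[0,1]$ fits this model after we divide the returns by $H$. So does a partially observable MDP.

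The set $\Pi$ is closed under finite mixtures. A mixture is played by drawing one component at the start of the episode. We write $v(\pi)\in[0,1]^n$ for the expected returns, including the expectation over this draw. For a weight vector $\lambda$ in the simplex $\Delta\subset\R^n$, let
\[
g(\lambda)=\sup_{\pi\in\Pi}\ip{\lambda}{v(\pi)} .
\]
Vector inequalities are coordinatewise, and $\one$ is the all-ones vector. We put $\iota=\ln(nT)$. The symbols $\tO$ and $\tOm$ hide constants and powers of $\iota$. The following objectives are our main examples.

\paragraph{Minimum Welfare.} $\MW(v)=\min_i v_i$.

\paragraph{Generalized Gini Welfare.} $\GGW(v)=\sum_i w_iv_{(i)}$, where $v_{(1)}\le\dots\le v_{(n)}$ are the sorted coordinates and $w_1\ge\dots\ge w_n\ge0$ sum to one.

\paragraph{Nash Social Welfare.} $\NW(v)=\prod_i v_i$.

\paragraph{Constraints.} The welfare is $v_1$ if $v_i\ge\theta_i$ for all $i\ge2$, and $-\infty$ otherwise. We assume only that some policy is feasible.

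\subsection{Axioms}

We use an objective only through the complete and transitive ordering $\succeq$ that it induces on $\R^n_{\ge0}$. All four examples satisfy the following axioms.

\begin{axiom}[\bf Monotonicity]\label{ax1}
If $x\ge y$, then $x\succeq y$.
\end{axiom}
\begin{axiom}[\bf Convexity]\label{ax2}
For every $y$, the set $\{x:x\succeq y\}$ is convex.
\end{axiom}

We assume a \emph{welfare oracle} that returns a $\succeq$-greatest point of a given polytope in $[0,1]^n$. In the examples this is a convex program, and it does not involve the environment.

\section{Learning}

\paragraph{Regret.} Let $\pi_t$ be the policy of episode $t$. As in~\cite{MG22}, the regret for a welfare function $W$ is
\[
\reg_W(T)=\sum_{t=1}^T\Big(\sup_\pi W(v(\pi))-W(v(\pi_t))\Big).
\]
To treat all orderings at once, let $\cW=\{x\ge0: x\succeq v(\pi)\text{ for all }\pi\}$. This set is convex, upward closed and contains $\one$. The \emph{shortfall} of a policy is the bonus that every agent would need for it to be as good as any other policy:
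\[
\rho(\pi)=\inf\{a\ge0: v(\pi)+a\one\in\cW\}.
\]
This is a version of Luenberger's benefit function~\cite{Lue92}. It is unchanged by increasing transformations of $W$.

For $\MW$ and $\GGW$, the shortfall equals the regret of the episode. For constraints, it is the largest of the positive parts of the loss in $v_1$ and of the violations. For $\NW$, the regret of the episode is at most $\min\{1,(1+\rho)^n-1\}\le2n\rho$. To return to the units of~\cite{MG22}, multiply by $H$, or by $H^n$ for $\NW$.

\paragraph{Base Learner.} Let $d\ge1$ and $2\le N\le\infty$. A \emph{$(d,N)$-learner} for a class takes weights $\lambda\in\Delta$ and a length $L\le T$, and plays $L$ episodes. In every environment of the class, with probability at least $1-(nT)^{-2}$, its policies $\hat\pi_1,\dots,\hat\pi_L$ take at most $N$ distinct values and satisfy
\[
\sum_{j=1}^L\big(g(\lambda)-\ip{\lambda}{v(\hat\pi_j)}\big)\le\sqrt{dL}.
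\]
Logarithmic factors can be absorbed in $d$ and $N$. The reduction knows $d$ but need not know $N$.

\paragraph{Certificates.} The reduction maintains three objects. The \emph{library} $\cX$ is a list of vectors, each stored with a policy whose value it bounds from below. The polytope $U$ contains all achievable value vectors. The \emph{target list} $\cG$ holds the best points of the successive polytopes $U$, so $\cG\subset\cW$. Define
\[
\phi(\lambda)=\min_{u\in\cG}\ip{\lambda}{u}-\max_{x\in\cX}\ip{\lambda}{x},
\qquad \Gamma=\max_{\lambda\in\Delta}\phi(\lambda).
\]
Suppose we want to play, with probability $\alpha$, a policy whose value is at least $x$. For any $u\in\cG$, the minimax theorem gives
\begin{equation}\label{eq:lp}
\min_{z\in\conv\,\cG,\ y\in\conv\,\cX}\ \max_i\big[(1-\alpha)(z-y)+\alpha(u-x)\big]_i
=\max_{\lambda\in\Delta}\big\{(1-\alpha)\phi(\lambda)+\alpha\ip{\lambda}{u-x}\big\}.
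\end{equation}
The left side is a linear program. The coefficients of an optimal $y$ define a mixture $q$ of library policies, which we call the \emph{complement}. We play $q$ with the remaining probability. The positive part of~\eqref{eq:lp} then bounds the shortfall. For $\alpha=0$ the value is $\Gamma$.

\paragraph{Algorithm.} A point $c$ of a convex body $\Lambda\subset\Delta$ is \emph{central} if every closed half-space containing $c$ contains at least a quarter of the volume of $\Lambda$. The centroid is central~\cite{Gru60}, and a central point can be found with high probability in polynomial time by sampling~\cite{BV04}. In a phase with accuracy $\eps$, to \emph{cut} with a linear function $\ell$ means to replace $\Lambda$ by $\Lambda\cap\{\ell\ge\eps/2\}$.

\medskip\hrule\smallskip
\textbf{Algorithm 1: Central Weights}

Start with $\cX=\{0\}$, stored with any policy, $U=[0,1]^n$ and $\cG=\{\one\}$. Run phases with $\eps=\frac12,\frac14,\dots$. In each phase set $L=\lceil512(d+\iota)/\eps^2\rceil$ and $\Lambda=\Delta$. If $L>T$, play the complement for $\alpha=0$ in all remaining episodes. Otherwise repeat the following \emph{call}, and leave the phase as soon as $\Gamma\le\eps$.
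\begin{enumerate}
\item Choose a central point $c$ of $\Lambda$, and $u\in\cG$ minimizing $\ip cu$. Start a new copy of the base learner with input $(c,L)$.
\item For $j=1,\dots,L$, let $\hat\pi_j$ be the policy it proposes.
\begin{enumerate}
\item Suppose this copy has received $s$ outcomes of $\hat\pi_j$, with average return $\hat v$. Put $x_j=\hat v-\min\{1,\sqrt{2\iota/s}\}\one$, or $x_j=0$ if $s=0$. Add $x_j$ to $\cX$, stored with $\hat\pi_j$.
\item Put $\ell_j(\lambda)=\ip{\lambda}{u-x_j}$ and $w_j=\max_\Lambda\ell_j$. If $w_j>8n\,\ell_j(c)$, cut with $\ell_j$ and abandon the call.
\item Put $\alpha=\eps/(2w_j)$, and let $q$ be the complement for $(\alpha,u,x_j)$. Play $\alpha\hat\pi_j+(1-\alpha)q$ until the first component is drawn. Give the outcome of that episode to the base learner.
\end{enumerate}
\item Let $x$ be the average of the $L$ returns given to the base learner, minus $\frac\eps{16}\one$. Add $x$ to $\cX$, stored with the uniform mixture of $\hat\pi_1,\dots,\hat\pi_L$. Intersect $U$ with $\{z:\ip c{z-x}\le\eps/4\}$. Add a $\succeq$-greatest point $u'$ of $U$ to $\cG$. Cut with $\ell(\lambda)=\ip\lambda{u'-x}$.
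\end{enumerate}
\hrule\medskip

Apart from the base learner, the algorithm solves linear programs of size polynomial in $n$ and $T$, computes $O(n\iota^2)$ central points, and calls the welfare oracle $O(n\iota^2)$ times.

\begin{theorem}\label{thm:main}
Let $\succeq$ satisfy Axioms~\ref{ax1} and~\ref{ax2}, and run Algorithm~1 with a $(d,N)$-learner. With probability $1-O(1/T)$, every episode $t\le T$ has
\[
\rho(\pi_t)=\tO\Big(\min\Big\{\frac{n\,(d(d+N))^{1/4}}{\sqrt t},\ \Big(\frac{nd}{t}\Big)^{1/3}\Big\}\Big).
\]
Hence $\sum_t\rho(\pi_t)=\tO\big(\min\{n(d(d+N))^{1/4}\sqrt T,\ (nd)^{1/3}T^{2/3}\}\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:main}. It has three steps.
\begin{enumerate}
\item The body $\Lambda$ contains all weights for which the library is still $\eps/2$ short of the targets. By concavity, only these weights matter in~\eqref{eq:lp}. We can therefore explore with probability $\eps/(2w_j)$ and keep the shortfall below $3\eps$.
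\item If $w_j$ is much larger than $n\ell_j(c)$, the proposal itself rules out a constant fraction of $\Lambda$. A completed call does the same. So a phase has $\tO(n)$ calls.
\item Otherwise a step of the base learner takes about $n\ell_j(c)/\eps$ episodes. Here $\ell_j(c)$ is at most $2\eps$, plus the base learner's regret in that step, plus the error of $x_j$. These errors sum to $\tO(\sqrt{NL})$.\qedhere
\end{enumerate}
\end{proof}

Appendix~\ref{app:ext} gives two extensions. If the base regret is $\sqrt{dL}+b$ and $N\le d$, then $\rho(\pi_t)=\tO(n\sqrt{d/t}+n^2b/t)$. If $\one$ and all return vectors lie in a known subspace of dimension $r\ge2$, then $n$ can be replaced by $r$ outside logarithms.

\paragraph{Applications.} We use three published high-probability guarantees. Here $\tO$ also hides logarithms of the problem size, and the initial state is fixed.
\begin{itemize}
\item For tabular MDPs with time-independent transitions and total reward at most one, the algorithm of~\cite{ZJD21} has regret $\tO(\sqrt{SAL}+S^2A)$ and uses $\tO(SA)$ policies.
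\item For linear MDPs of dimension $p$ with known rewards in $[0,1]$, the polynomial-time algorithm of~\cite{HZZG23} has regret $\tO(p\sqrt{H^3L}+\mathrm{poly}(p,H))$ and uses $\tO(pH)$ policies.
\item For the eluder-condition class of~\cite{XWY24}, their algorithm has regret $\tO(\sqrt L)$ and uses $\tO(1)$ policies, up to polynomial factors in the parameters of the class. This class includes problems of low $D_\Delta$-type Bellman eluder dimension.
\end{itemize}
Weighted averages of tabular or linear rewards are again tabular or linear. Substituting these guarantees gives the following.

\begin{corollary}\label{cor}
In the original reward units, the regret for $\MW$ and $\GGW$, and the strong regret and violation under $n-1$ feasible constraints, can be made
\begin{enumerate}
\item $\tO(nH\sqrt{SAT}+n^2HS^2A)$ in tabular MDPs;
\item $\tO(np\sqrt{H^3T}+n^2\mathrm{poly}(p,H))$ in linear MDPs, in polynomial time;
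\item $\tO(n\sqrt T)$, up to polynomial factors in the class parameters, whenever all weighted problems satisfy the assumptions of~\cite{XWY24} with common parameters.
\end{enumerate}
\end{corollary}

For fixed $n$, the leading term in the second case matches the single-reward lower bound $\Omega(p\sqrt{H^3T})$ of~\cite{ZGS21}. The third case needs no function class for the values that a policy gives to the individual agents.

When $n$ is very large, we can choose $c$ by multiplicative weights instead. This uses the standard analysis, and its interest is that the resulting rate is optimal.

\begin{theorem}\label{thm:many}
Under the assumptions of Theorem~\ref{thm:main}, a variant of Algorithm~1 has $\rho(\pi_t)=\tO((d/t)^{1/5})$ for all $t\le T$, with probability $1-O(1/T)$. Hence $\sum_t\rho(\pi_t)=\tO(d^{1/5}T^{4/5})$.
\end{theorem}

\subsection{Lower Bound on Regret}

We say that a class \emph{forces} a given regret if every algorithm has at least that expected regret in some environment of the class. The classes below depend on $n,d,N$ and $T$.

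\begin{theorem}\label{thm:lower}
Let $n\ge2$, $1\le d\le T$ and $N\ge2$. Each of the following is forced by some class with a $(d,N)$-learner.
\begin{enumerate}
\item[(a)] $\reg_\MW(T)=\tOm(\min\{(d(d+N))^{1/4}\sqrt T,\ d^{1/3}T^{2/3}\})$. For $n=2$, the same bound times $w_1-w_2$ holds for $\GGW$.
\item[(b)] $\reg_\NW(T)=\tOm(\sqrt{dT})$. If $N=\infty$, then $\reg_\NW(T)=\tOm(d^{2/5}T^{3/5})$.
\item[(c)] $\reg_\MW(T)=\tOm(\sqrt{ndT})$, provided that $T\ge n^3d$.
\end{enumerate}
\end{theorem}

For (a) and (b), a slightly better policy lies at the end of a chain of policies that must be tried in order. Each policy in the chain favors one of two agents, but the learner does not know which. This is nearly harmless for balanced weights. A fair learner pays at every link, because it cannot offset a bias whose sign it does not know.

\begin{theorem}\label{thm:lowermany}
Let $T$ be sufficiently large, $1\le d\le T$ and $n=2T^2$. Some class with a $(d,2)$-learner forces $\reg_\MW(T)=\tOm(d^{1/5}T^{4/5})$.
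\end{theorem}

To come within $\beta$ of the optimum in this class, the learner must solve about $\beta^{-2}$ weighted problems one after another. Each takes about $d/\beta^2$ plays of a policy that harms a single agent. A single-reward learner can choose an agent of negligible weight, while a fair learner pays a constant for each play. Balancing $d/\beta^4$ against $\beta T$ gives the bound.

\subsection{Improved Bound for Nash Social Welfare}

Nash welfare is smooth. Near the optimum, a bias introduced with probability $\alpha$ costs only about $\alpha^2$. This allows exploration with probability $\sqrt\eps$ without any estimate of the proposed policy.

\begin{theorem}\label{thm:nash}
Fix $n$ and let $d\le T$. Given a $(d,\infty)$-learner, a variant of Algorithm~1 has $\reg_\NW(T)=\tO(d^{2/5}T^{3/5})$ with probability $1-O(1/T)$. The hidden constant depends on $n$.
\end{theorem}

By Theorem~\ref{thm:lower}, this is optimal and is impossible for minimum welfare. Thus the measure that~\cite{MG22} favors on axiomatic grounds also has the better worst-case dependence on $T$.

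\section{Discussion and Future Work}

\paragraph{Scope.} Our policies are lotteries over the base learner's policies, and fairness is measured before the lottery is drawn. We do not convert them to Markov policies. The lower-bound classes are artificial and have infinitely many policies. They show what single-reward learnability implies by itself, and a structured class may allow better rates.

\paragraph{Conclusion.} With a fixed number of agents, a single-reward algorithm that uses few policies can be made fair in every episode at the same rate, up to logarithms. Neither condition can be dropped. One gap remains in Theorem~\ref{thm:main}: for $N\le d$ and large $T$, we show only that the worst-case price lies between $\sqrt n$ and $n$. It would also be useful to remove the need to know $d$, and to treat environments without resets.

\begin{thebibliography}{HZZG23}\small
\bibitem[BDL+20]{BDL20} K. Brantley, M. Dud\'ik, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
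\bibitem[BV04]{BV04} D. Bertsimas, S. Vempala. Solving convex programs by random walks. J. ACM, 2004.
\bibitem[EMP20]{EMP20} Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem[GLZ+23]{GLZ23} E. Gladin et al. Algorithm for constrained Markov decision process with linear convergence. AISTATS, 2023.
\bibitem[Gr\"u60]{Gru60} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
\bibitem[HKSV19]{HKSV19} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
\bibitem[HMS21]{HMS21} S. Hossain, E. Micha, N. Shah. Fair algorithms for multi-agent multi-armed bandits. NeurIPS, 2021.
\bibitem[HZZG23]{HZZG23} J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
\bibitem[KY15]{KY15} P. Klein, N. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.
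\bibitem[LLWY24]{LLWY24} J. Liu, Y. Li, R. Wang, L. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS, 2024.
\bibitem[LMV26]{LMV26} M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem[Lue92]{Lue92} D. Luenberger. Benefit functions and duality. J. Math. Econom., 1992.
\bibitem[LZK+21]{LZK21} T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
\bibitem[MAC+24]{MAC24} A. M\"uller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. ICML, 2024.
\bibitem[MBD+19]{MBD19} S. Miryoosefi, K. Brantley, H. Daum\'e III, M. Dud\'ik, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.
\bibitem[MG22]{MG22} D. Mandal, J. Gan. Socially fair reinforcement learning. arXiv, 2022.
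\bibitem[MJ22]{MJ22} S. Miryoosefi, C. Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
\bibitem[Nem94]{Nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem[SCMG25]{SCMG25} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. ICLR, 2025.
\bibitem[Sqr26]{Lin26} Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
\bibitem[XWY24]{XWY24} N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. ICML, 2024.
\bibitem[ZGS21]{ZGS21} D. Zhou, Q. Gu, C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
\bibitem[ZJD21]{ZJD21} Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
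\bibitem[ZODS21]{ZODS21} T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
\bibitem[ZVL24]{ZVL24} M. Zhang, R. Deo-Campo Vuong, H. Luo. No-regret learning for fair multi-agent social welfare optimization. NeurIPS, 2024.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Library vectors lie in $[-1,1]^n$ and targets lie in $[0,1]^n$. The polytope $U$ always contains $0$. The function $\phi$ is concave, continuous and at least $-1$, and it never increases as the lists grow. Every linear function $\ell$ or $\ell_j$ formed by the algorithm is at least $\phi$ from then on. Initially $\Gamma=1$. So whenever a call cuts or plays an episode,
\begin{equation}\label{eq:inv}
\eps<\Gamma\le2\eps,\qquad \Lambda\supset\{\lambda\in\Delta:\phi(\lambda)\ge\eps/2\},
\end{equation}
and the inclusion still holds after the cut. We write $\lambda^\circ$ for a maximizer of the current $\phi$.

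\begin{lemma}\label{lem:calls}
A phase has at most $1+8n\ln(4/\eps)$ calls.
\end{lemma}
\begin{proof}
We first show that every cut removes at least $1/8$ of the volume of $\Lambda$. Let $\ell$ be the function used. If $\ell(c)<\eps/2$, the cut removes $\{\ell\le\ell(c)\}$, which has at least a quarter of the volume. This covers Step~3, where $\ell(c)\le\eps/4$ because $u'\in U$.

The remaining case is Step~2(b) with $\ell(c)>0$ and $w=\max_\Lambda\ell>8n\ell(c)$. Let $f$ be the density of $\ell(\lambda)$ for $\lambda$ uniform in $\Lambda$. For $a<w$, consider the cone with base $\Lambda\cap\{\ell=a\}$ and apex at a maximizer of $\ell$. It lies in $\Lambda$ and has relative volume $f(a)(w-a)/(n-1)$. Hence $f(a)\le(n-1)/(w-a)$. The slab $\{0<\ell\le\ell(c)\}$ therefore has relative volume at most
\[
\frac{(n-1)\ell(c)}{w-\ell(c)}\le\frac{n-1}{8n-1}\le\frac18 .
\]
The cut removes $\{\ell\le0\}$, whose relative volume is at least $\frac14-\frac18$.

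For every $\lambda\in\Delta$, concavity gives $\phi((1-\frac\eps4)\lambda^\circ+\frac\eps4\lambda)\ge(1-\frac\eps4)\eps-\frac\eps4\ge\frac\eps2$. By~\eqref{eq:inv}, after each cut $\Lambda$ contains a copy of $\Delta$ scaled by $\eps/4$. The number $J$ of cuts thus satisfies $(7/8)^J\ge(\eps/4)^{n-1}$, so $J\le8n\ln(4/\eps)$. Every call except the last ends with a cut.
\end{proof}

\paragraph{A Good Event.} Phases with calls have $L\le T$, so there are $O(n\iota^2)$ calls in total. Each copy of the base learner receives a fresh outcome of each policy it proposes. Its experience is therefore distributed as an initial segment of a stand-alone run. By a union bound, the following all hold with probability $1-O(1/T)$.
\begin{enumerate}
\item[(E1)] The proposals in each call take at most $N$ values and have total regret at most $\sqrt{dL}\le\eps L/8$ for the weights $c$. This includes unfinished calls, because regret terms are nonnegative.
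\item[(E2)] Every average in Step~2(a) is within $\sqrt{2\iota/s}$ of $v(\hat\pi_j)$ in each coordinate.
\item[(E3)] Every average in Step~3 is within $\sqrt{2\iota/L}\le\eps/16$ of $\frac1L\sum_jv(\hat\pi_j)$ in each coordinate.
\item[(E4)] Every execution of Step~2(c) lasts at most $3\iota/\alpha$ episodes.
\end{enumerate}
For (E2) and (E3), the Azuma--Hoeffding inequality bounds each of $O(n^2T^3)$ failure probabilities by $2(nT)^{-4}$. For (E4), each of at most $T$ executions fails with probability at most $e^{-2\iota}$. We work on this event from now on.

By (E2) and (E3), every library vector is at most the value of its policy. In Step~3,
\[
g(c)\le\Big\langle c,\frac1L\sum_jv(\hat\pi_j)\Big\rangle+\frac\eps8\le\ip cx+\frac\eps4 .
\]
So $U$ always contains every $v(\pi)$. Hence $\cG\subset\cW$, and by convexity $\conv\,\cG\subset\cW$.

\begin{lemma}\label{lem:fair}
Every episode in the phase with accuracy $\eps$ has shortfall at most $3\eps$.
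\end{lemma}
\begin{proof}
Let $a\ge0$ be at least the value of~\eqref{eq:lp}, and let $y,z$ be optimal. If $v(\hat\pi)\ge x$, then
\[
v(\alpha\hat\pi+(1-\alpha)q)+a\one\ \ge\ \alpha x+(1-\alpha)y+a\one\ \ge\ \alpha u+(1-\alpha)z\ \in\cW .
\]
It therefore suffices to bound~\eqref{eq:lp} by $3\eps$. If $L>T$, its value is $\Gamma\le2\eps$.

In Step~2(c), its value is the maximum of the concave function $F=(1-\alpha)\phi+\alpha\ell_j$. Since $w_j\ge\ell_j(\lambda^\circ)\ge\Gamma>\eps$, we have $0<\alpha<1/2$ and $F(\lambda^\circ)>\eps$. If $\phi(\lambda)\ge\eps/2$, then $\lambda\in\Lambda$ and $F(\lambda)\le2\eps+\alpha w_j\le3\eps$. If $\phi(\lambda)<\eps/2$, choose $\lambda'$ strictly between $\lambda^\circ$ and $\lambda$ with $\phi(\lambda')=\eps/2$. Then $\lambda'\in\Lambda$, so
\[
F(\lambda')\le\eps/2+\alpha w_j=\eps<F(\lambda^\circ).
\]
Concavity now gives $F(\lambda)\le F(\lambda')\le\eps$.
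\end{proof}

\begin{lemma}\label{lem:length}
A phase lasts $\tO\big(n\min\{L/\eps,\ nL+n\sqrt{NL}/\eps\}\big)$ episodes.
\end{lemma}
\begin{proof}
This is immediate if $L>T$. Otherwise fix a call. At its start,
\[
\ip cu=\phi(c)+\max_{x\in\cX}\ip cx\le2\eps+g(c).
\]
With $e_j=\|v(\hat\pi_j)-x_j\|_\infty$, it follows that
\[
\ell_j(c)\le2\eps+\big(g(c)-\ip c{v(\hat\pi_j)}\big)+e_j .
\]
We have $e_j\le1$ when $s=0$, and $e_j\le2\sqrt{2\iota/s}$ otherwise. A policy proposed $k$ times thus contributes at most $7\sqrt{\iota k}$ to $\sum_je_j$. By (E1) and Cauchy--Schwarz, $\sum_je_j\le7\sqrt{\iota NL}$.

Step~2(c) is reached only if $w_j\le8n\ell_j(c)$, and $w_j\le2$ always. By (E4), the length of the call is at most
\[
\frac{6\iota}{\eps}\sum_jw_j\ \le\ \frac{6\iota}\eps\min\Big\{2L,\ 8n\big(3\eps L+7\sqrt{\iota NL}\big)\Big\},
\]
where the sum is over the steps that reach 2(c). Multiply by the bound in Lemma~\ref{lem:calls}.
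\end{proof}

Since $L=\tO(d/\eps^2)$, the bounds in Lemma~\ref{lem:length} grow geometrically from phase to phase. If episode $t$ lies in the phase with accuracy $\eps$, summing them gives
\[
t=\tO\Big(\min\Big\{\frac{nd}{\eps^3},\ \frac{n^2(d+\sqrt{dN})}{\eps^2}\Big\}\Big).
\]
Solving for $\eps$ and applying Lemma~\ref{lem:fair} proves the theorem. \qed

\subsection{Additive Terms and Low-Dimensional Rewards}\label{app:ext}

If the base regret is $\sqrt{dL}+b$, use $L=\lceil512(d+\iota)/\eps^2+16b/\eps\rceil$. The regret of a call is still at most $\eps L/8$, so the three lemmas are unchanged. For $N\le d$ we have $\sqrt{NL}/\eps\le L$. Hence $t=\tO(n^2d/\eps^2+n^2b/\eps)$, which gives the stated bound.

If $\one$ and all returns lie in a known subspace $V$ of dimension $r$, start with $U=[0,1]^n\cap V$. All library vectors and targets then lie in $V$. So $g$, $\phi$ and every $\ell$ depend on $\lambda$ only through its orthogonal projection onto $V$. The projection of $\Delta$ is a polytope of dimension $r-1$. Keep $\Lambda$ in this polytope, give the base learner any preimage of $c$ in $\Delta$, and replace $8n$ by $8r$. The proof then applies with $r$ in place of $n$.

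\section{Proof of Theorem~\ref{thm:many}}

Omit $\Lambda$, the cuts, and Steps~2(a) and~2(b). In Step~2(c), use $x_j=0$ and $\alpha=\eps/4$. The value of~\eqref{eq:lp} is at most $2\eps+\alpha$, so on the good event every shortfall is at most $3\eps$. There are at most $T+1$ calls, so this event still has probability $1-O(1/T)$.

The $k$th call of a phase ends with a vector $y_k=u'-x\in[-1,2]^n$. Choose its weights $c_k$ with $c_{k,i}$ proportional to $\exp(\frac\eps3\sum_{k'<k}y_{k',i})$. The standard exponential-weights inequality for gains of range $3$ says that, for every $\lambda\in\Delta$,
\[
\sum_{k=1}^J\ip{\lambda-c_k}{y_k}\le\frac{3\ln n}\eps+\frac{3\eps J}8 .
\]
Step~3 ensures $\ip{c_k}{y_k}\le\eps/4$. If $\Gamma>\eps$ after $J$ calls, then $\ip{\lambda^\circ}{y_k}\ge\phi(\lambda^\circ)>\eps$ for all $k\le J$. Therefore $J\le8\ln n/\eps^2$. By (E4), each call lasts $\tO(L/\eps)$ episodes. Summing over phases gives $t=\tO(d/\eps^5)$. \qed

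\section{Proof of Theorem~\ref{thm:lower}}

We use the following terminology. A \emph{password} is an independent uniform number in $[0,1]$ that is part of the environment. A policy protected by a password belongs to a family indexed by $[0,1]$, and only the member with the correct index behaves as described. Almost surely, an algorithm puts no weight on that member before the password is shown. In each construction we bound the regret averaged over a random environment.

\subsection{The Chain}

For (a) and (b), agents $3,\dots,n$ always receive $1$. They affect neither welfare function, and a base learner can discard their weights and renormalize. So we describe only two agents.

Fix integers $1\le k\le T$ and $m\ge1$, a number $\eps\in(0,\frac12]$, and $\gamma=1/(16\sqrt m)$. The environment has independent uniform signs $\xi_1,\dots,\xi_k$. The policies are the following, together with their mixtures.
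\begin{itemize}
\item Two known policies return $(1,0)$ and $(0,1)$.
\item \emph{Link} $j\le k$ returns $(X,1-X)$, where $X$ is Bernoulli with mean $\frac12+\gamma\xi_j$. Independently, with probability $1/m$, it shows the password of link $j+1$, or of the prize if $j=k$. Link $1$ has no password.
\item The \emph{prize} returns $(\frac12+\eps,\frac12+\eps)$. A wrong password returns $(\frac12,\frac12)$.
\end{itemize}

\paragraph{The Base Learner.} If $\max_i\lambda_i\ge\frac12+\eps$, one of the two known policies is optimal. Otherwise the prize is optimal, and every link has weighted value at least $\frac12-\eps$. The learner follows the chain and then plays the prize. With probability at least $1-(nT)^{-2}$, each link takes at most $4\iota m$ plays. The regret is then at most $2\eps\min\{L,4\iota km\}\le\sqrt{16\iota\eps^2kmL}$. So this is a $(d,N)$-learner if
\begin{equation}\label{eq:cond}
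16\iota\eps^2km\le d\qquad\text{and}\qquad k+1\le N .
\end{equation}

\paragraph{Proof of (a).} Let $T'$ be the number of episodes that start before the password of the prize is shown. In such an episode $t$, call the last accessible link $j$ the \emph{current} link, and let $a_t$ be its weight in $\pi_t$. The value of $\pi_t$ is $(\frac12+z_t,\frac12-z_t)$ with $z_t=a_t\gamma\xi_j+b_t$. Here $b_t$ is determined by the history and the other signs. The regret for $\MW$ is $\eps+|z_t|$. For $\GGW$ it is $\eps+(w_1-w_2)|z_t|$, so it suffices to treat $\MW$.

Draw the outcomes of each link in advance. Let $D_{j,s}$ be the number of ones minus the number of zeros among the first $s$ values of $X$ at link $j$. Given the history and the other signs, the odds of $\xi_j=1$ after $s$ plays are $((1+2\gamma)/(1-2\gamma))^{D_{j,s}}$. Call the link \emph{unresolved} if $|D_{j,s}|\le3\sqrt m$. The log-odds are then at most $15\gamma\sqrt m<1$ in absolute value, so each sign has probability at least $1/4$. In that case the conditional mean of $|z_t|$ is at least
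\[
\tfrac14\big(|b_t+a_t\gamma|+|b_t-a_t\gamma|\big)\ge a_t\gamma/2 .
\]
Let $Z$ count the episodes in which the current link is unresolved and is drawn. Since $a_t$ is the probability of that draw,
\[
\E\,\reg_\MW(T)\ge\E[\eps T'+\gamma Z/2].
\]

Call link $j$ \emph{slow} if it needs at least $\lceil m/2\rceil$ plays to show the next password, and $|D_{j,s}|\le3\sqrt m$ for all $s\le m$. The first condition has probability at least $1/2$. The second is independent of it and has probability at least $3/4$, by Kolmogorov's inequality and $|\E[D_{j,s}\mid\xi_j]|\le\sqrt m$. The expected number of slow links is thus at least $3k/8$. So with probability at least $1/6$, there are at least $k/4$ of them. On this event either $T'=T$, or all links were passed and $T'\ge Z\ge km/8$. Hence
\begin{equation}\label{eq:chain}
\E\,\reg_\MW(T)=\Omega\big(\min\{\eps T,\ \eps km+k\sqrt m\}\big).
\end{equation}

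Let $R=\min\{(d(d+N))^{1/4}\sqrt T,\ d^{1/3}T^{2/3}\}$ and $Y=dT^2/R^2$. Then $\sqrt{dT}\le R\le T$ and $1\le Y\le T$. Choose
\[
k=\min\{N-1,\lfloor Y\rfloor\},\qquad m=\lfloor Y/k\rfloor,\qquad \eps=\frac{R}{4T\sqrt\iota}.
\]
We have $Y/2\le km\le Y$, so~\eqref{eq:cond} holds. Clearly $\eps T=\tOm(R)$. If $k=N-1$, then $\eps km+k\sqrt m=\tOm((d+\sqrt{dN})T/R)=\tOm(R)$. If $k=\lfloor Y\rfloor$, then $k\sqrt m\ge Y/2\ge R/2$. In both cases~\eqref{eq:chain} is $\tOm(R)$.

\paragraph{Proof of (b).} The prize has Nash welfare at least $\frac14+\eps$. Each of the first $T'$ episodes therefore has regret at least $\eps+z_t^2$.

For the first bound, take $k=1$, $m=T$ and $\eps=\sqrt{d/(16\iota T)}$. Then~\eqref{eq:cond} holds, and $T'\ge T/2$ with probability at least $1/2$.

For the second, take $m=1$, $k=\lfloor d^{1/5}T^{4/5}\rfloor$ and $\eps=(d/T)^{2/5}/(4\sqrt\iota)$. Again~\eqref{eq:cond} holds. The current link has never been played, so its sign is uniform. The conditional mean of the regret is at least
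\[
\eps+\gamma^2a_t^2\ge\eps/2+\gamma\sqrt\eps\,a_t .
\]
Either $T'=T$, or a current link is drawn $k$ times. So the expected regret is at least $\min\{\eps T/2,\gamma k\sqrt\eps\}=\tOm(d^{2/5}T^{3/5})$.

\subsection{Proof of (c)}

Let $m=4T/n$ and $\eps=\sqrt{d/(\iota m)}\le1/n$, and let $\mathbf e_i$ be the $i$th unit vector. For each agent $i$, a known policy returns $\mathbf e_i/2$ and shows the password of prize $i$ with probability $1/m$. Prize $i$ returns $(\mathbf e_i+\eps\one)/2$, and wrong passwords return $0$.

The base learner takes an agent of largest weight, unlocks that agent's prize and plays it. It uses two policies. With probability at least $1-(nT)^{-2}$, its regret is at most $\frac\eps2\min\{L,3\iota m\}\le\sqrt{dL}$.

The optimal minimum welfare is $(1/n+\eps)/2$. Any algorithm unlocks at most $T/m=n/4$ prizes in expectation. So with probability at least $1/2$, at least half of them stay locked. On this event, consider an episode, and let $x$ be the total weight on the known policies of agents whose prizes are locked. The average value over all agents is at most $(1/n+\eps(1-x))/2$. Some agent with a locked prize has value at most $(2x/n+\eps)/2$. The regret of the episode is therefore at least $\frac12\max\{\eps x,(1-2x)/n\}\ge\eps/6$. In total we get $\eps T/12=\tOm(\sqrt{ndT})$. \qed

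\section{Proof of Theorem~\ref{thm:lowermany}}

There are $m=T^2$ \emph{ordinary} agents and $m$ \emph{vulnerable} agents. We use returns in $[-4,1]$. The map $x\mapsto(x+4)/5$ brings them to $[0,1]$ and divides all regrets by $5$. Set
\[
\beta=\frac{(d/T)^{1/5}}{\iota^2},\quad K=\Big\lceil\frac{64\iota}{\beta^2}\Big\rceil,\quad
\eta=\frac\beta{4K},\quad \tau=\frac4m,\quad h=\Big\lfloor\frac{d}{256\beta^2\iota}\Big\rfloor .
\]
Let $k$ be the largest odd integer at most $1/(32\beta^2)$. For large $T$ we have $1\le k<K$ and $h\ge4\iota$. All $o(1)$ terms below are uniform in $d$.

\paragraph{Signs.} Let $\sigma_1,\dots,\sigma_K\in\R^n$ have independent uniform signs on the ordinary agents and zeros on the vulnerable agents. Let $B$ be the set of ordinary agents $i$ with $\sum_{j\le k}\sigma_{ji}<0$, and let $\lambda^B$ be uniform on $B$. With probability $1-o(1)$,
\begin{equation}\label{eq:signs}
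\frac1K\sum_{j\le K}\sigma_j\ge-\frac\beta4\one,\qquad |B|\ge\frac m4,\qquad
\ip{\lambda^B}{\sigma_j}\le-\beta\quad\text{for all }j\le k .
\end{equation}
All three follow from Hoeffding's inequality. The first fails with probability at most $me^{-K\beta^2/32}$. For the second, each ordinary agent is in $B$ with probability $1/2$. For the third, Khintchine's inequality $\E|\sum_{j\le k}\sigma_{ji}|\ge\sqrt{k/2}$ and symmetry give
\[
\E[\sigma_{ji}1_{\{i\in B\}}]\le-1/\sqrt{8k}\le-2\beta .
\]
So $\sum_{i\in B}\sigma_{ji}\le-\beta m$, except with probability $e^{-\beta^2m/2}$. The class contains only environments that satisfy~\eqref{eq:signs}.

\paragraph{Return Vectors.} With sums over the ordinary agents, define
\[
X_j(\lambda)=\sum_i\min\{\lambda_i,\tau\}\sigma_{ji},\qquad
Q(\lambda)=\sum_i(\lambda_i-\tau)^+,\qquad
\mu(\lambda)=\max_{j\le K}\,(X_j(\lambda)-j\eta).
\]
Let $j(\lambda)$ be the least index attaining $\mu(\lambda)$. Averaging over $j$ and using~\eqref{eq:signs} gives $\mu(\lambda)\ge-\beta/2$.

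Let $I$ be the set of ordinary agents with $\lambda_i>\tau$, and let $I_j=\{i\in I:\sigma_{ji}=-1\}$. For $j\le K$ and a vulnerable agent $i$, put
\[
y_j(\lambda)=\sigma_j+2\cdot\one_{I_j}-(2\tau|I_j|+j\eta)\one,\qquad
z(\lambda,i)=\one_I-(\tau|I|+\beta)\one-\mathbf e_i .
\]
Here $\one_I$ is the indicator vector of $I$. Since $\tau|I|\le1$, both vectors lie in $[-4,1]^n$. The vector $y_j$ compensates heavily weighted agents at a small cost to everyone. This caps the influence of any single sign. Precisely, for every $\lambda'\in\Delta$,
\begin{equation}\label{eq:values}
\ip{\lambda'}{y_j(\lambda)}\le Q(\lambda')+X_j(\lambda')-j\eta,\qquad
\ip{\lambda'}{z(\lambda,i)}\le Q(\lambda')-\beta-\lambda'_i,
\end{equation}
with equality when $\lambda'=\lambda$. For the first inequality, the left side is $\ip{\lambda'}{\sigma_j}+2\sum_{i\in I_j}(\lambda'_i-\tau)-j\eta$, and
\[
\ip{\lambda'}{\sigma_j}+2\sum_{i:\sigma_{ji}=-1}(\lambda_i'-\tau)^+=Q(\lambda')+X_j(\lambda').
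\]
The second follows from $\sum_{i\in I}(\lambda'_i-\tau)\le Q(\lambda')$.

\paragraph{Policies.} For each rational $\lambda\in\Delta$ and each vulnerable agent $i$, there is a \emph{search} policy and a \emph{claim} policy. The claim is protected by a key of $\lceil2\iota\rceil$ passwords, drawn independently for each pair $(\lambda,i)$. Call $\lambda$ \emph{easy} if $\mu(\lambda)>\beta$, and \emph{hard} otherwise.
\begin{itemize}
\item If $\lambda$ is easy, both policies return $y_{j(\lambda)}(\lambda)$, whatever key is supplied, and show nothing else.
\item If $\lambda$ is hard, the search returns $z(\lambda,i)$ and shows each password of the key independently with probability $1/(2h)$. We say that it \emph{harms} $i$. The claim returns $y_{j(\lambda)}(\lambda)$ with the correct key, and $-\one$ otherwise.
\end{itemize}
By~\eqref{eq:values}, $g(\lambda)=Q(\lambda)+\mu(\lambda)\ge-\beta/2$ for rational $\lambda$, and hence for all $\lambda$ by continuity. By the minimax theorem, the optimal minimum welfare is at least $-\beta/2$.

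\paragraph{The Base Learner.} Round the given weights to a rational $\lambda$ within $\ell_1$ distance $1/(4T)$. This adds at most $1/2$ to the rescaled regret. Choose a vulnerable agent with $\lambda_i\le1/m\le\beta$. Search until the whole key is shown, and then claim. If $\lambda$ is easy, the search is already optimal. Otherwise each search has regret at most $3\beta$, and with probability at least $1-(nT)^{-2}$ the key is complete after $7h\iota$ searches. The regret is at most $3\beta\sqrt{7h\iota L}+\frac12\le\sqrt{dL}$. So this is a $(d,2)$-learner.

\paragraph{The Signs Are Found One at a Time.} Fix any algorithm, and draw the signs without conditioning on~\eqref{eq:signs}. Define a counter $s$, initially $0$. When a policy with a new vector $\lambda$ is drawn, give $\lambda$ the label $s$. Increase the counter by one whenever a claim succeeds for a hard $\lambda$ whose label equals the counter. Let $T'$ be the episode in which the counter reaches $k$, or $T$ if it never does. We claim that, with probability $1-o(1)$, no vector $y_j$ with $j>k$ is returned in the first $T'$ episodes.

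Consider a surrogate run up to time $T'$, with the same signs, keys and random draws. It treats a vector $\lambda$ with label $s$ as follows. It declares $\lambda$ easy if $X_j(\lambda)-j\eta>\beta$ for some $j\le s$. It computes $j(\lambda)$ over $j\le s$ if $\lambda$ is easy, and over $j\le s+1$ otherwise. In this run, $\sigma_{s+1}$ is first consulted when the counter moves to $s+1$. So a new vector $\lambda$ with label $s$ is independent of every $\sigma_j$ with $j>s$.

Since $\sum_i\min\{\lambda_i,\tau\}^2\le\tau$, Hoeffding's inequality gives $|X_j(\lambda)|<\eta/2$ for all these pairs $(\lambda,j)$, except with probability $2TKe^{-\eta^2/(8\tau)}$. This is $o(1)$, because $\eta^2/\tau=\tOm(T^{4/5})$. When these inequalities hold, no index $j>s$ makes $\lambda$ easy, and index $s+1$ beats all larger indices. By induction on the episodes, the true run then agrees with the surrogate. All labels up to time $T'$ are less than $k$, which proves the claim.

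\paragraph{Each Step Is Costly.} A key is complete after $h$ searches with probability at most $2^{-2\iota}$, and at most $T$ keys are searched. So with probability $1-o(1)$, every successful claim of a hard $\lambda$ follows more than $h$ searches for the same pair $(\lambda,i)$. If the claim increases the counter from $s$, then $\lambda$ has label $s$. All these searches therefore took place while the counter was $s$, and they all harmed the same agent.

Given the environment and the history, let $q_{t,i}$ be the probability that episode $t$ harms $i$. Let $a_t$ be the probability that it returns some $y_j$ with $j>k$. For indicators $A_t$ with conditional means $p_t$, both $\exp(\sum(A_t-2p_t))$ and $\prod(1-A_t)e^{p_t}$ are nonnegative supermartingales. We apply Ville's inequality to each, with a union bound over agents and intervals for the first. With probability $1-o(1)$:
\begin{itemize}
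\item in every interval of episodes, each agent $i$ is harmed at most $2\sum_tq_{t,i}+2\iota$ times;
\item the sum of $a_t$ over the episodes before the first return $y_j$ with $j>k$ is at most $\iota$.
\end{itemize}
On all these events, $\sum_{t\le T'}a_t\le\iota$. If the counter reaches $k$, we also have $\sum_{t\le T'}\max_iq_{t,i}\ge k(h-2\iota)/2\ge kh/4$.

\paragraph{The Regret.} Suppose in addition that~\eqref{eq:signs} holds, and let $r_t\ge0$ be the regret of episode $t$. The coordinates of $\lambda^B$ are at most $\tau$. So $Q(\lambda^B)=0$, and $X_j(\lambda^B)\le-\beta$ for $j\le k$. By~\eqref{eq:values}, every return other than $y_j$ with $j>k$ has $\lambda^B$-value at most $-\beta$. The minimum welfare of $\pi_t$ is thus at most $-\beta+2a_t$. A vulnerable agent never receives more than $0$, and receives at most $-1$ when harmed. These facts give
\[
r_t\ge\beta/2-2a_t\qquad\text{and}\qquad r_t\ge\max_iq_{t,i}-\beta/2 .
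\]
If the counter never reaches $k$, sum the first inequality. Otherwise sum the average of the two over $t\le T'$. With probability $1-o(1)$, the environment is in the class and
\[
\sum_tr_t\ge\min\{\beta T/2,\ kh/8\}-2\iota=\tOm(d^{1/5}T^{4/5}).
\]
Some environment in the class therefore has expected regret of this order. \qed

\section{Proof of Theorem~\ref{thm:nash}}

Write $f=\NW$. Constants in this section may depend on $n$. At the start of each phase, solve~\eqref{eq:lp} with $\alpha=0$. This gives a policy $q$ and vectors $y\le v(q)$ and $z\in\conv\,\cG$ with $z\le y+2\eps\one$. Keep them fixed during the phase. If $\eps\le(d/T)^{2/5}$ or $L>T$, play $q$ in all remaining episodes.

Otherwise modify each call as follows. After choosing $c$, write $\nabla f(z)=\kappa c+De$, where $e$ is a unit vector orthogonal to $c$ and $D\ge0$. Put $\bar u=z+\sqrt\eps\,e-3\eps\one$.
\begin{itemize}
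\item If $\bar u\ge0$ and $f(\bar u)\ge f(z)$, add $\bar u$ to $\cG$ and cut with $\ell(\lambda)=\ip\lambda{\bar u-y}$. This ends the call without playing an episode.
\item Otherwise run the call without Steps~2(a) and~2(b). In Step~2(c), use $\alpha=\sqrt\eps$ and the fixed policy $q$.
\end{itemize}
In the first case $\ell\ge\phi$ and $\ell(c)\le-\eps$, so Lemma~\ref{lem:calls} still holds. On the good event $z\in\cW$, and hence $\bar u\in\cW$. Each phase raises the largest coordinate of a target by at most $\sqrt\eps$, so all targets lie in $[0,4]^n$. All points considered thus lie in a fixed bounded set, on which the derivatives of $f$ are $O(1)$. In particular, $0\le\kappa=O(1)$.

In the second case, we claim that $f(\bar u)\le f(z)+O(\eps)$. If $\bar u\ge0$, this holds because the test failed. If $\bar u$ has exactly one negative coordinate, then $f(\bar u)\le0\le f(z)$. If it has two or more, each has absolute value at most $4\sqrt\eps$, so $|f(\bar u)|=O(\eps)$. Taylor's theorem gives $f(\bar u)\ge f(z)+\sqrt\eps D-O(\eps)$. Therefore $D=O(\sqrt\eps)$.

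Now consider a proposal with value $v$ and gap $\delta=g(c)-\ip cv$. We have $\ip c{z-v}\le2\eps+\delta$. The value of the mixture played, plus $2\eps\one$, is at least $z+\alpha(v-z)\ge0$. By monotonicity and Taylor's theorem, its Nash welfare is at least
\[
f(z)+\alpha\ip{\kappa c+De}{v-z}-O(\alpha^2+\eps)\ \ge\ f(z)-O(\eps+\sqrt\eps\,\delta).
\]
Since $z\in\cW$, the number $f(z)$ is at least the optimal welfare. By (E4), the proposal takes $\tO(1/\sqrt\eps)$ episodes, so it contributes regret $\tO(\sqrt\eps+\delta)$. By (E1) and Lemma~\ref{lem:calls}, the phase contributes $\tO(\sqrt\eps L)=\tO(d\eps^{-3/2})$.

These phases all have $\eps>(d/T)^{2/5}$, so together they contribute $\tO(d^{2/5}T^{3/5})$. In the final phase each episode has regret $O(\eps)$. There either $\eps\le(d/T)^{2/5}$, or $L>T$ and $\eps=\tO(\sqrt{d/T})$. In both cases it contributes $\tO(d^{2/5}T^{3/5})$. \qed

\end{document}
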